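\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\|\boldsymbol{\alpha}_{#1}\|}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\sloppy

\title{Faithful Importance Metrics for Noisy Boosting Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resources for noisy boosting classifiers are allocated by giving each base classifier an importance $\beta_t$ and minimizing $\sum_t\beta_tp_t$, where $p_t$ is the probability that its output is flipped. We ask whether any such linear proxy can describe the true effect of the noise. For independent unbiased votes, we show that one always does. For every weighted vote and every target mismatch probability, an explicit importance metric decides, up to a universal constant, which noise profiles meet the target. We also determine the noise sensitivity of every halfspace under every noise profile, up to a universal constant. Both results follow from a comparison theorem: a set of voters has at least $1/20$ of the influence of any set whose coefficients have smaller Euclidean norm. For independent weak classifiers with AdaBoost coefficients, the same metric is valid as long as noise at most doubles the error probability. In that range, the excess classification error is governed by a simpler metric, the coefficient times the Banzhaf index. These metrics give allocations within a constant factor of optimal for any resource model, whereas the Markov, Chernoff, and Gaussian proxies can need $T/3$ times the optimal transmit power for $T$ base classifiers.
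\end{abstract}

\section{Introduction}

A boosting classifier combines weak base classifiers $f_1,\ldots,f_T$, each with values in $\{+1,-1\}$, through the vote
\begin{equation}\label{eq:vote}
f(\vect{x})=\sign\Big(\sum_{t=1}^T\alpha_tf_t(\vect{x})\Big),
\end{equation}
whose coefficients are set by a training algorithm such as AdaBoost~\cite{FS}. Suppose that the output of $f_t$ is flipped with probability $p_t$ on its way to the voter, and that $p_t$ can be lowered by spending power or another resource. A limited budget should then be divided so that the final decision changes as rarely as possible. The probability of a change is the \emph{mismatch probability} $P_m$.

Kim, Cassuto, and Varshney~\cite{KCV} introduced this problem and replaced $P_m$ by a proxy
\begin{equation}\label{eq:linear}
\sum_{t=1}^T\beta_tp_t .
\end{equation}
They derived three \emph{importance metrics}, $\beta_t=\alpha_t$, $\beta_t=e^{s\alpha_t}-1$, and $\beta_t=\alpha_t^2$, from Markov's inequality, the Chernoff bound, and a Gaussian approximation. The first two give upper bounds on $P_m$ and the third gives an estimate. None of the derivations shows that an allocation with a large proxy is actually bad.

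In this paper, we examine the premise behind~\eqref{eq:linear}. \emph{Can the importance of a base classifier be expressed by one number, and if so, which number?} There is reason for doubt. Flips change the decision jointly, so $P_m$ is a polynomial of degree up to $T$ in $\vect{p}=(p_1,\ldots,p_T)$. Its linear term can be far too large: for a majority of many unbiased votes with a common flip probability $p$, that term has order $p\sqrt{T}$, while $P_m$ has order $\sqrt{p}$.

We show that for independent base classifiers the answer is yes, provided that the number may depend on the target level $\delta$ of $P_m$. If a classifier is pivotal with probability greater than $\delta$, its importance is that probability. The remaining classifiers have a truncated Gaussian metric, whose scale is the Euclidean norm of the part of the ensemble that can be pruned at level $\delta$. For the excess classification error, even the dependence on $\delta$ disappears. The constants in these results do not depend on $T$, on $\delta$, or on the spread of the coefficients. They are large, and we have not optimized them.

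The allocation framework of~\cite{KCV} was developed further in~\cite{KSCV}, and Ben-Hur et al.~\cite{BenHur} optimize the aggregation coefficients for noisy real-valued base functions. To our knowledge, no earlier importance metric comes with a guarantee relative to the best allocation. The upper bounds of~\cite{KCV} hold without independence, while our two-sided bounds assume it. Some assumption is unavoidable, since we show that three dependent classifiers can have no valid importance metric at all.

For unbiased votes and equal flip probabilities, $P_m$ is the \emph{noise sensitivity} of a halfspace. Benjamini, Kalai, and Schramm~\cite{BKS} bounded it uniformly over all halfspaces, and Peres~\cite{Peres} obtained the optimal order $\sqrt{p}$. Diakonikolas et al.~\cite{DJSTW} gave lower bounds, with polynomial losses, for halfspaces that are far from depending on few variables. Allocation requires more: matching bounds for the given halfspace, with unequal flip probabilities. Theorem~\ref{thm:formula} provides them, and we are not aware of such a formula even for equal flip probabilities.

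The closest technical work is that of Keller and Klein~\cite{KK}, who determined the largest influence and the first-level Fourier weight of every halfspace up to constants. After conditioning, their Theorem~1.4 gives our comparison theorem, with an unspecified constant, when the set of larger norm is a single voter. We need it for arbitrary sets. Like them, we use a local tail bound of the kind introduced by Devroye and Lugosi~\cite{DL}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:metrics} derives the importance metrics, and Section~\ref{sec:resource} applies them to resource allocation. Section~\ref{sec:counter} shows what fails without our hypotheses, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Noisy AdaBoost Model}\label{sec:model}

\subsection{Noisy Weighted Vote}

We order the coefficients so that $\alpha_1\ge\cdots\ge\alpha_T>0$ and do not normalize them. For $S\subseteq[T]=\{1,\ldots,T\}$, let $\nrm{S}=(\sum_{t\in S}\alpha_t^2)^{1/2}$. Throughout, we assume that no pattern of votes produces a tie.

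The set $F$ of flipped outputs contains each $t$ with probability $p_t$, independently of the other indices and of the data. Let $\widehat{f}$ be the vote computed from the corrupted outputs, and let $y$ be the true label. As in~\cite{KCV}, we write
\begin{gather*}
P_m=\Pr(\widehat{f}(\vect{x})\ne f(\vect{x})),\\
P_e=\Pr(\widehat{f}(\vect{x})\ne y),\qquad P_{e,f}=\Pr(f(\vect{x})\ne y).
\end{gather*}
The \emph{excess error} $P_e-P_{e,f}$ is at most $P_m$.

\begin{definition}[Faithful Metric]\label{def:faithful}
A nonnegative vector $\boldsymbol{\beta}$ is \emph{$K$-faithful at level $\delta$} if, for every $\vect{p}$,
\begin{align*}
\textstyle\sum_t\beta_tp_t\le2\delta&\ \Longrightarrow\ P_m\le K\delta,\\
\textstyle\sum_t\beta_tp_t>2\delta&\ \Longrightarrow\ P_m\ge\delta/K .
\end{align*}
\end{definition}
The factor $2$ only fixes the scale of $\boldsymbol{\beta}$.

\subsection{Data Models}

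\begin{definition}[Unbiased Model]
The votes $u_1,\ldots,u_T$ are independent uniform signs, and the decision is $\sign(\sum_t\alpha_tu_t-\theta)$. The coefficients and the threshold $\theta$ are arbitrary. We denote the mismatch probability in this model by $P_m^0$.
\end{definition}

\begin{definition}[Weak-Classifier Model]\label{def:weak}
The signs $u_t=yf_t(\vect{x})$ are independent, with $\Pr(u_t=-1)=\varepsilon_t<1/2$. The decision is~\eqref{eq:vote} with
\begin{equation}\label{eq:alpha}
\alpha_t=\log\frac{1-\varepsilon_t}{\varepsilon_t}\le2A,
\end{equation}
where $A\ge1$ is a constant.
\end{definition}

\begin{remark}[AdaBoost Coefficients]
AdaBoost returns~\eqref{eq:alpha} when it is run on this distribution and uses each base classifier once. Its data weights depend only on the signs from earlier rounds, so the weighted error of $f_t$ equals $\varepsilon_t$. The same weights appear in the fusion rule of Chair and Varshney~\cite{CV}. The choice $A=1$ covers all base classifiers with accuracy up to $88\%$. The ensemble error $P_{e,f}$ can be arbitrarily small.
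\end{remark}

\subsection{Influence of a Set of Base Classifiers}

In the unbiased model, let $M(S)$ be the probability that flipping all votes in $S$ changes the decision. Then
\begin{equation}\label{eq:average}
P_m^0=\E[M(F)].
\end{equation}
The number $I_t=M(\{t\})$ is the \emph{pivotal probability} of classifier $t$, also called its influence or its (unnormalized) Banzhaf index.

\begin{lemma}\label{lem:basic}
Deleting the classifiers in $S$ from the vote changes the decision with probability $M(S)/2$. Moreover, $M$ is nondecreasing under inclusion, and $M(S\cup S')\le M(S)+M(S')$.
\end{lemma}
\begin{IEEEproof}
Let $X=\sum_{t\in S}\alpha_tu_t$ and $Y=\sum_{t\notin S}\alpha_tu_t-\theta$. Since there are no ties, $|X|\ne|Y|$, and
\begin{equation}\label{eq:M}
M(S)=\Pr(|X|>|Y|).
\end{equation}
Given the votes outside $S$, the decision differs from $\sign(Y)$ with probability $\Pr(X>|Y|\mid Y)\le1/2$, for either convention on $\sign(0)$. This proves the first claim. It also shows that $M(S)/2$ is the least disagreement probability of any rule that ignores $S$, so $M$ is nondecreasing. For disjoint sets, subadditivity follows by flipping one set after the other, because flips preserve the uniform distribution. Monotonicity extends it to all sets.
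\end{IEEEproof}

\section{Importance Metrics of Base Classifiers}\label{sec:metrics}

The first three subsections concern the unbiased model. The last one transfers the results to weak classifiers.

\subsection{Comparison of Sets}

Influence is not proportional to weight, and a classifier with a large coefficient may have none. Nevertheless, the Euclidean norm orders the influences of all sets, up to a constant.

\begin{theorem}[Comparison]\label{thm:compare}
For all $S,S'\subseteq[T]$,
\begin{equation}
\nrm{S}\le\nrm{S'}\ \Longrightarrow\ M(S)\le20\,M(S').
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:compare}.
\end{IEEEproof}

\begin{remark}[Sharpness of the Hypothesis]
The hypothesis cannot be relaxed to $\nrm{S}\le(1+\eta)\nrm{S'}$ for any $\eta>0$, whatever constant replaces $20$. Indeed, $\boldsymbol{\alpha}=(1+\eta,1)$ and $\theta=0$ give $I_1=1$ and $I_2=0$.
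\end{remark}

\subsection{Order of the Mismatch Probability}

Theorem~\ref{thm:compare} lets us replace the random set in~\eqref{eq:average} by a fixed set of typical norm. We measure that norm by a truncated second moment, a classical device for sums of independent variables~\cite{Klass}.

\begin{definition}[Noise Scale]
If $\sum_tp_t\le2$, set $\sigma=0$. Otherwise, let $\sigma>0$ solve
\begin{equation}\label{eq:sigma}
\sum_{t=1}^Tp_t\min\{1,\alpha_t^2/\sigma^2\}=2 .
\end{equation}
Form the set $S_\sigma$ by collecting the classifiers with $\alpha_t\le\sigma$, smallest first, until its norm exceeds $\sigma$ or none is left.
\end{definition}

\begin{theorem}[Noise Sensitivity of Every Halfspace]\label{thm:formula}
For all $\boldsymbol{\alpha}$, $\theta$, and $\vect{p}$, we have $\Psi/123\le P_m^0\le100\,\Psi$, where
\begin{equation}\label{eq:psi}
\Psi=\sum_{t:\,\alpha_t>\sigma}I_tp_t+M(S_\sigma).
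\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:formula}.
\end{IEEEproof}

Thus the classifiers above the noise scale contribute additively. By Lemma~\ref{lem:basic}, the other term is twice the cost of pruning $S_\sigma$ from the ensemble.

\subsection{Pruning Proxy}

The expression~\eqref{eq:psi} is not linear in $\vect{p}$, because $\sigma$ depends on $\vect{p}$. We obtain a linear proxy by choosing the scale from the target level instead. Write $R_k=\{k,\ldots,T\}$, with $R_{T+1}=\emptyset$.

\begin{definition}[Pruning Proxy]\label{def:pruning}
For $0<\delta<M([T])$, let $k$ be the largest index with $M(R_k)>\delta$, and let $\rho=\nrm{R_k}$. The pruning proxy is $\widehat{p}_\delta=\sum_t\beta_t(\delta)p_t$, where
\begin{equation}\label{eq:beta}
\beta_t(\delta)=
\begin{cases}
I_t,&I_t>\delta,\\
\delta\min\{1,\alpha_t^2/\rho^2\},&I_t\le\delta .
\end{cases}
\end{equation}
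\end{definition}

\begin{theorem}[Faithful Metric]\label{thm:metric}
For every $\vect{p}$,
\begin{equation}\label{eq:upper}
P_m^0\le21\delta+22\,\widehat{p}_\delta ,
\end{equation}
and $\widehat{p}_\delta\ge2\delta$ implies $P_m^0\ge\delta/65$. Hence $\boldsymbol{\beta}(\delta)$ is $65$-faithful at level $\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:metric}.
\end{IEEEproof}

For $\delta\ge M([T])$, the zero vector is faithful. So every weighted vote has a $65$-faithful metric at every level.

\begin{remark}[Computation]
The $2T$ numbers $I_t$ and $M(R_k)$, together with $\boldsymbol{\alpha}$, determine the metric at all levels. No data set is needed. For integer coefficients, \eqref{eq:M} gives these numbers by convolution in time polynomial in $\sum_t\alpha_t$.
\end{remark}

\subsection{Pivotal Proxy}

We turn to the weak-classifier model. The symbols $I_t$ and $P_m^0$ still refer to the unbiased model, with the same coefficients and $\theta=0$. Let
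\[
Z=\prod_{t=1}^T2\sqrt{\varepsilon_t(1-\varepsilon_t)},
\]
which is the error bound of Freund and Schapire~\cite{FS}.

\begin{definition}[Pivotal Proxy]\label{def:pivotal}
The pivotal proxy of the excess error is
\begin{equation}
\widehat{p}_E=\frac{Z}{2}\sum_{t=1}^T\alpha_tI_tp_t .
\end{equation}
\end{definition}

\begin{theorem}[Weak Classifiers]\label{thm:weak}
There is a constant $C$, depending only on $A$, such that for every $\vect{p}$,
\begin{align}
\widehat{p}_E&\le P_e-P_{e,f}\le\Gamma\,\widehat{p}_E,\label{eq:excess}\\
ZP_m^0&\le P_m\le\Gamma ZP_m^0,\label{eq:transfer}
\end{align}
where $\Gamma=C\exp(C\,\widehat{p}_E/P_{e,f})$. In particular, $\Gamma\le Ce^C$ whenever $P_e\le2P_{e,f}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:weak}.
\end{IEEEproof}

The theorem does not require the $p_t$ to be small. Many classifiers may receive no resources and have $p_t=1/2$. Until the noise doubles the error probability, the excess error is linear in $\vect{p}$ up to a constant. In the same range, Theorems~\ref{thm:formula} and~\ref{thm:metric} describe $P_m/Z$. Table~\ref{tab:metrics} compares the metrics.

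\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Importance Metrics and Their Guarantees}
\label{tab:metrics}
\centering
\begin{tabular}{|c|c|c|}\hline
Proxy & Metric $\beta_t$ & Guarantee\\ \hline\hline
Markov~\cite{KCV} & $\alpha_t$ & upper bound on $P_m$\\ \hline
Chernoff~\cite{KCV} & $e^{s\alpha_t}-1$ & upper bound on $P_m$\\ \hline
Gaussian~\cite{KCV} & $\alpha_t^2$ & estimate of $P_m$\\ \hline
Pruning & Eq.~\eqref{eq:beta} & two-sided, mismatch\\ \hline
Pivotal & $\alpha_tI_t$ & two-sided, excess error\\ \hline
\end{tabular}
\end{table}

\begin{remark}[Correlated Errors]
Suppose that each example has a random easiness $\lambda\in[0,1]$, given which the $u_t$ are independent with log-odds $\lambda\alpha_t$. The errors of the base classifiers are then correlated. Steps 1--3 of Appendix~\ref{pf:weak} apply for each $\lambda>0$, and $\lambda=0$ is the unbiased model. Rescaling $\boldsymbol{\alpha}$ changes neither $I_t$ nor $P_m^0$. Hence, as long as $\sum_t\alpha_t^2p_t$ is bounded, the excess error and $P_m$ remain within constant factors of fixed multiples of $\sum_t\alpha_tI_tp_t$ and $P_m^0$, respectively.
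\end{remark}

\section{Resource Allocation for Noisy AdaBoost}\label{sec:resource}

\subsection{Optimization Problems and Guarantees}

Let $\mathcal{P}$ be the set of vectors $\vect{p}$ attainable within the budget. We assume only that it is compact and nonempty. In~\cite{KCV}, it is given by $p_t=p(r_t)$ and $\sum_tc(r_t)\le\mathcal{C}$, where $r_t$ is the resource assigned to classifier $t$. When $p(\cdot)$ and $c(\cdot)$ are convex, minimizing a proxy over $\mathcal{P}$ is a convex program. Algorithm~\ref{alg:level} solves one such program per level.

\begin{algorithm}
\caption{Allocation by the pruning proxy}\label{alg:level}
\begin{algorithmic}[1]
\State Set $\delta=M([T])/2$ and choose any $\vect{p}^{\mathrm{out}}\in\mathcal{P}$.
\While{$\min_{\vect{p}\in\mathcal{P}}\widehat{p}_\delta\le2\delta$}
\State Replace $\vect{p}^{\mathrm{out}}$ by a minimizer of $\widehat{p}_\delta$.
\State $\delta\gets\delta/2$.
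\EndWhile
\State \textbf{return} $\vect{p}^{\mathrm{out}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-Optimal Allocation]\label{thm:allocation}
\begin{enumerate}
\item In the unbiased model, suppose that $P^*=\min_{\mathcal{P}}P_m^0>0$. Algorithm~\ref{alg:level} stops after $O(\log(2/P^*))$ rounds, and its output has $P_m^0\le8450\,P^*$.
\item In the weak-classifier model, suppose that $\min_{\mathcal{P}}P_e\le2P_{e,f}$. Then a minimizer of $\sum_t\alpha_tI_tp_t$ has at most $Ce^C$ times the least excess error.
\item In the weak-classifier model, suppose that $0<\min_{\mathcal{P}}P_m\le P_{e,f}$. Run Algorithm~\ref{alg:level} with the added linear constraint $\widehat{p}_E\le P_{e,f}$. Its output has at most $8450\,Ce^C$ times the least mismatch probability.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) By Theorem~\ref{thm:metric}, a successful round at level $\delta$ produces an allocation with $P_m^0\le65\delta$. This bounds the number of rounds. If the test first fails at level $\delta$, the same theorem gives $P^*\ge\delta/65$. The output comes from level $2\delta$, or is the initial choice with $P_m^0\le M([T])=2\delta$. In both cases it has $P_m^0\le130\delta\le8450P^*$.

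2) By the lower bound in~\eqref{eq:excess}, $\min_{\mathcal{P}}\widehat{p}_E$ is at most the least excess error, and hence at most $P_{e,f}$. Now apply the upper bound at the minimizer.

3) An optimal allocation satisfies $\widehat{p}_E\le P_e-P_{e,f}\le P_m\le P_{e,f}$, so it remains feasible. On the restricted set $\Gamma\le Ce^C$, and the claim follows from~\eqref{eq:transfer} and part~1.
\end{IEEEproof}

\subsection{Example: Transmit Power Allocation}

Let classifier $t$ send $\pm r_t$ over a Gaussian channel with unit noise variance, subject to $\sum_tr_t^2\le\mathcal{C}$. Then $p_t=Q(r_t)$, where $Q$ is the standard normal tail function. It is shown in~\cite{KCV} that the minimizer of~\eqref{eq:linear} satisfies
\begin{equation}\label{eq:lambert}
r_t^2=W(\kappa\beta_t^2),
\end{equation}
where $W$ is the Lambert function and $\kappa>0$ is chosen to exhaust the budget. Our metrics can be substituted directly into~\eqref{eq:lambert}. The earlier metrics, in contrast, can lose a factor that is exponential in the budget.

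\begin{theorem}[Separation]\label{thm:separation}
Let $T\ge4$ and $\theta=0$, and let $\boldsymbol{\alpha}$ be proportional to $(T^{T/2},T^{T/2},T,1,\ldots,1)$. For every $\mathcal{C}>0$, the Markov and Gaussian allocations, and the Chernoff allocation with any $s>0$, have
\begin{equation}\label{eq:bad}
P_m^0\ge\tfrac12Q\big(\sqrt{\mathcal{C}/T}\big).
\end{equation}
The best allocation has $P_m^0\le\frac32Q(\sqrt{\mathcal{C}/3})$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:separation}.
\end{IEEEproof}

As the target tends to zero, these three proxies need at least $T/3-o(1)$ times the optimal power. For $T=12$ and $\mathcal{C}=108$, each gives $P_m^0\ge6.7\times10^{-4}$, while the optimum is at most $1.5\times10^{-9}$. The same gap in power occurs for the excess error of weak classifiers. This is a worst-case example, and it does not contradict the empirical gains reported in~\cite{KCV}.

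\section{Counterexamples}\label{sec:counter}

Theorem~\ref{thm:metric} assumes independent votes and a weighted vote, and its metric depends on the level. None of these features can simply be dropped. The first two examples use the following consequence of Definition~\ref{def:faithful}. If a $K$-faithful metric exists at level $\delta$, then any average of noise profiles with $P_m<\delta/K$ has $P_m\le K\delta$.

\emph{Dependent votes.} Take three classifiers with equal coefficients that always agree. The profile $(1/2,0,0)$ and its permutations have $P_m=0$. Their average $(1/6,1/6,1/6)$ has $P_m=2/27$. So no $K$-faithful metric exists at any level below $2/(27K)$.

\emph{Other fusion rules.} Let $d$ noiseless uniform bits select one of $k=2^d$ disjoint committees, and output the majority of the $n$ unbiased votes in that committee. Flip probability $1/2$ on one committee, with no noise elsewhere, gives $P_m=1/(2k)$. The average of these $k$ profiles has flip probability $1/(2k)$ on every vote. As $n\to\infty$, its mismatch probability tends to $\pi^{-1}\arccos(1-1/k)$ by Sheppard's formula (see~\cite{Peres}), which has order $k^{-1/2}$. Faithfulness at all levels therefore requires $K=\Omega(k^{1/4})$, although all inputs are independent.

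\emph{A fixed metric.} In the unbiased model with $\theta=0$, take an odd number $n$ of unit coefficients and one coefficient equal to the even integer nearest $\sqrt{n}$. Let $(q_1,q_2)$ denote flip probability $q_1$ on the large classifier and $q_2\le1/2$ on each of the others. By~\eqref{eq:M} and the central limit theorem, the limit of $P_m^0$ as $n\to\infty$ has order $q_1$ at $(q_1,0)$ and order $\sqrt{q_2}$ at $(0,q_2)$. For small $\eta>0$, consider the feasible sets
\[
\{(\eta^3,0),(0,\eta^4)\}\quad\text{and}\quad\{(1/2,0),(0,\eta/2)\}.
\]
One is a multiple of the other, so a fixed metric ranks the two options in the same way in both. Yet the first option is better in the first set, by a factor of order $\eta^{-1}$, and worse in the second, by a factor of order $\eta^{-1/2}$. No single metric can thus replace the level search in Algorithm~\ref{alg:level}.

\section{Conclusion}\label{sec:conclusion}

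For a weighted vote of independent unbiased classifiers, each sublevel set of the mismatch probability is described by one linear inequality, up to a universal constant in the level. Its coefficients come from the pivotal probabilities and the pruning errors of the ensemble. The description extends to weak classifiers with AdaBoost coefficients, whose excess error has the importance metric $\alpha_tI_t$. Natural next steps are to find the best constant in Theorem~\ref{thm:compare}, to identify the dependent ensembles that have faithful metrics, and to test the new metrics on trained ensembles.

\appendices

\section{Proof of Theorem~\ref{thm:compare}}\label{pf:compare}

Call $X=\sum_ta_tu_t$ a \emph{Rademacher sum of norm $\rho$} if the $u_t$ are independent uniform signs, $a_t\ge0$, and $\sum_ta_t^2=\rho^2$. Hollom and Portier~\cite{HP} proved that every such sum satisfies
\begin{equation}\label{eq:anti}
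\Pr(|X|\ge\rho)\ge7/32 .
\end{equation}
The earlier bound $1/10$ of Oleszkiewicz~\cite{Ole} would change only our numerical constants.

We also need a local tail bound. Its proof uses the ramp test function from the concentration inequalities of Stein's method~\cite{CGS}.

\begin{lemma}\label{lem:local}
If $X$ is a Rademacher sum of norm $\rho>0$ and $z\ge0$, then
\[
\Pr(X>z+\rho)\le\Pr(|X-z|\le\rho).
\]
\end{lemma}
\begin{IEEEproof}
Let $J=[z-\rho,z+\rho]$. Let $\varphi$ be the continuous function that is $0$ to the left of $J$, linear on $J$, and $1$ to the right of $J$. Put $X_t=X-a_tu_t$. The difference $\varphi(X_t+a_t)-\varphi(X_t-a_t)$ is at most $a_t/\rho$. Since $a_t\le\rho$, it vanishes unless one of the points $X_t\pm a_t$ lies in $J$, an event of probability at most $2\Pr(X\in J)$. Hence
\begin{align*}
\E[X\varphi(X)]&=\sum_t\frac{a_t}{2}\,\E[\varphi(X_t+a_t)-\varphi(X_t-a_t)]\\
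&\le\rho\Pr(X\in J).
\end{align*}
On the other hand, $\varphi(|X|)-\varphi(-|X|)$ is nonnegative, and it equals $1$ when $|X|>z+\rho$. By symmetry,
\begin{align*}
\E[X\varphi(X)]&=\tfrac12\E\big[|X|\big(\varphi(|X|)-\varphi(-|X|)\big)\big]\\
&\ge\rho\Pr(X>z+\rho).
\end{align*}
The two bounds prove the lemma.
\end{IEEEproof}

First suppose that $S$ and $S'$ are disjoint. We may assume that $\rho=\nrm{S}>0$. Let $X$ and $X'$ be the weighted sums of the votes in $S$ and $S'$, and condition on all other votes. The decision becomes $\sign(X+X'-z)$ for some $z$, and by symmetry we may take $z\ge0$. Put
\begin{align*}
q&=\Pr(|X-z|\le\rho),\\
d&=\Pr(X<z-\rho,\ X+X'>z).
\end{align*}
By Lemma~\ref{lem:local}, flipping $S\cup S'$ changes the decision with conditional probability
\begin{align}
2\Pr(X+X'>z)&\le2\big(d+q+\Pr(X>z+\rho)\big)\nonumber\\
&\le2d+4q.\label{eq:both}
\end{align}
Since there are no ties, flipping $S'$ changes the decision exactly when $|X'|\ge|X-z|$. The part of this event with $X<z-\rho$ has probability $2d$. The norm of $X'$ is at least $\rho$, so by~\eqref{eq:anti} the part with $|X-z|\le\rho$ has probability at least $7q/32$. Comparing with~\eqref{eq:both} and removing the conditioning gives
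\[
M(S)\le M(S\cup S')\le\tfrac{128}{7}M(S')\le19\,M(S').
\]

For general sets, the hypothesis implies $\nrm{S\setminus S'}\le\nrm{S'\setminus S}$. Lemma~\ref{lem:basic} and the disjoint case give
\[
M(S)\le M(S\cap S')+19\,M(S'\setminus S)\le20\,M(S').
\]

\section{Proof of Theorem~\ref{thm:formula}}\label{pf:formula}

\begin{lemma}\label{lem:tools}
Fix a scale $\rho>0$. Put $w_t=\min\{1,\alpha_t^2/\rho^2\}$ and $w(R)=\sum_{t\in R}w_t$.
\begin{enumerate}
\item[(a)] Every set $R$ is a union of at most $1+w(R)$ sets of norm less than $\rho$ and at most $w(R)$ singletons.
\item[(b)] If $\sum_tw_tp_t\ge\mu>1$, then
\[
\Pr(\nrm{F}\ge\rho)\ge\frac{(\mu-1)^2}{(\mu-1)^2+\mu}.
\]
\item[(c)] For every $H\subseteq[T]$,
\[
P_m^0\ge\frac{\sum_{t\in H}I_tp_t}{1+\sum_{t\in H}p_t}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Scan $R$ in any order, closing a block as soon as its $w$-sum reaches $1$. At most $w(R)$ blocks are closed. Remove the last element from each closed block. The resulting sets and the unfinished block have $w$-sum less than $1$, and therefore norm less than $\rho$.

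(b) The variable $w(F)$ has mean $m\ge\mu$ and variance at most $m$. Cantelli's inequality gives $\Pr(w(F)<1)\le m/(m+(m-1)^2)$, which decreases in $m>1$. Finally, $w(F)\ge1$ implies $\nrm{F}\ge\rho$.

(c) By monotonicity, $M(F)$ is at least the average of $I_t$ over $t\in F\cap H$ whenever this set is nonempty. Thus
\[
P_m^0\ge\sum_{t\in H}I_tp_t\,\E\Big[\frac{1}{1+|(F\cap H)\setminus\{t\}|}\Big],
\]
and Jensen's inequality completes the proof.
\end{IEEEproof}

Let $H=\{t:\alpha_t>\sigma\}$ and $h=\sum_{t\in H}I_tp_t$. The definition of $\sigma$ gives $\sum_{t\in H}p_t\le2$, so $h\le3P_m^0$ by (c). Subadditivity gives $\E[M(F\cap H)]\le h$. If $\sigma=0$, then $H=[T]$ and $S_\sigma=\emptyset$, and we are done. Otherwise, we use Lemma~\ref{lem:tools} with $\rho=\sigma$, for which $\E[w(F)]=2$.

Every set $R$ of norm at most $\sigma$ satisfies $M(R)\le20M(S_\sigma)$. This is Theorem~\ref{thm:compare} if the norm of $S_\sigma$ exceeds $\sigma$, and otherwise $R\subseteq S_\sigma$. By (a), $F\setminus H$ is a union of at most $1+2w(F)$ such sets. Hence
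\[
P_m^0\le h+100\,M(S_\sigma)\le100\,\Psi .
\]

Conversely, removing the last element collected shows that $S_\sigma$ is a union of two sets of norm at most $\sigma$. So $M(S_\sigma)\le40M(F)$ whenever $\nrm{F}\ge\sigma$. By (b), this event has probability at least $1/3$. Therefore $M(S_\sigma)\le120P_m^0$, and $\Psi\le123P_m^0$.

\section{Proof of Theorem~\ref{thm:metric}}\label{pf:metric}

We use Lemma~\ref{lem:tools} with the scale $\rho=\nrm{R_k}$ of Definition~\ref{def:pruning}. Let $H=\{t:I_t>\delta\}$, and put
\[
h=\sum_{t\in H}I_tp_t,\qquad m=\sum_{t\notin H}w_tp_t .
\]
Then $\widehat{p}_\delta=h+\delta m$.

For the upper bound, we claim that $M(R)\le21\delta$ if $R\cap H=\emptyset$ and $\nrm{R}<\rho$. By the choice of $k$, we have $M(R_{k+1})\le\delta$, which settles the case $R\subseteq R_{k+1}$. Otherwise $R$ contains some $t\le k$, and
\[
\nrm{R\setminus\{t\}}^2<\rho^2-\alpha_k^2=\nrm{R_{k+1}}^2 .
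\]
Theorem~\ref{thm:compare} then gives $M(R)\le I_t+20M(R_{k+1})\le21\delta$, as claimed. Singletons outside $H$ have influence at most $\delta$. By (a),
\[
M(F\setminus H)\le21\delta+22\delta\,w(F\setminus H).
\]
Taking expectations and adding $\E[M(F\cap H)]\le h$ yields $P_m^0\le h+21\delta+22\delta m$, which implies~\eqref{eq:upper}.

For the lower bound, suppose that $h+\delta m\ge2\delta$. If $h\ge\delta/20$, then (c) and $\sum_{t\in H}p_t\le h/\delta$ give
\[
P_m^0\ge\frac{h}{1+h/\delta}\ge\frac{\delta}{21}.
\]
Otherwise $m\ge1.95$, and (b) gives $\Pr(\nrm{F}\ge\rho)\ge0.31$. On this event, Theorem~\ref{thm:compare} gives $M(F)\ge M(R_k)/20>\delta/20$. Hence $P_m^0\ge0.31\,\delta/20\ge\delta/65$.

\section{Proof of Theorem~\ref{thm:weak}}\label{pf:weak}

Put $a_t=\alpha_t/2\le A$ and $\Delta=\sum_ta_t^2p_t$. We write $\Pr_0$ and $\E_0$ for uniform signs $u_t$, and $\E$ for the average over $F$. For a fixed set $S$, let
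\[
X=\sum_{t\in S}a_tu_t,\quad Y=\sum_{t\notin S}a_tu_t,\quad v(S)=\sum_{t\in S}a_t^2,
\]
and let $B$ be the event $|X|>|Y|$. The notation $\E_0[U;B]$ means $\E_0[U\mathbf{1}_B]$.

\emph{Step 1: Change of measure and the lower bounds.}
By~\eqref{eq:alpha}, $u_t$ equals $\pm1$ with probability $e^{\pm a_t}/(2\cosh a_t)$, and $Z=\prod_t(\cosh a_t)^{-1}$. So the signs have density $Ze^{X+Y}$ with respect to the uniform distribution.

Given $F=S$, a mismatch occurs exactly on $B$. It creates an error if $X>0$ and corrects one if $X<0$. Under $\Pr_0$, the sums $X$ and $Y$ are independent and symmetric. The conditional mismatch probability and excess error are therefore $ZD_0(S)$ and $ZD_1(S)$, where
\begin{align*}
D_0(S)&=\E_0[\cosh X\cosh Y;B],\\
D_1(S)&=\E_0[\sinh|X|\cosh Y;B].
\end{align*}
For $j\in\{0,1\}$, let $G_j(S)=\E_0[|X|^j;B]$. Since $x\le\sinh x\le xe^x$ and $1\le\cosh x\le e^x$ for $x\ge0$,
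\begin{equation}\label{eq:sandwich}
G_j(S)\le D_j(S)\le\E_0\big[|X|^je^{2|X|};B\big].
\end{equation}
By~\eqref{eq:M}, $G_0=M$. The sign of $X+Y$ is that of $X$ on $B$ and that of $Y$ off $B$. Also $\E_0[u_t\sign(X+Y)]=I_t$, because the vote is monotone. By the symmetry of $X$,
\begin{equation}\label{eq:additive}
G_1(S)=\E_0[X\sign(X+Y)]=\sum_{t\in S}a_tI_t .
\end{equation}
Thus both $G_j$ are nondecreasing and subadditive, with $\E[G_0(F)]=P_m^0$ and $Z\,\E[G_1(F)]=\widehat{p}_E$. The lower bounds in~\eqref{eq:excess} and~\eqref{eq:transfer} follow from~\eqref{eq:sandwich}.

\emph{Step 2: An upper bound for a fixed set.}
We use Lemma~3.1 of Keller and Klein~\cite{KK} in the following form: if $Y$ is a Rademacher sum with coefficients at most $A$, then for all $z\ge0$,
\[
\Pr\nolimits_0(z-A<Y\le z+A)\le5\Pr\nolimits_0(-A<Y\le A).
\]
Let $q=\Pr_0(|Y|\le A)$. By symmetry, every interval $J$ of length $A$ satisfies
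\begin{equation}\label{eq:interval}
\Pr\nolimits_0(Y\in J)\le5q .
\end{equation}
For $x>A\ge1$, it follows that $\Pr_0(|Y|<x)\le5\lceil2x/A\rceil q\le15xq$. Split the right side of~\eqref{eq:sandwich} at $|X|=A$ and use $x^{j+1}\le e^x$ to obtain
\begin{equation}\label{eq:split}
D_j(S)\le e^{2A}G_j(S)+15q\,\E_0\big[e^{3|X|};|X|>A\big].
\end{equation}

We bound the last expectation by the classical stopping argument of L\'evy and Kahane. Reveal the terms of $X$ one at a time, and let $U$ be the event that some partial sum exceeds $A$. The first such partial sum is at most $2A$. The remaining terms form a symmetric sum, so $\Pr_0(U)\le2\Pr_0(X>A)$. Since $\cosh(3a_t)\le e^{9a_t^2/2}$,
\[
\E_0[e^{3X};X>A]\le\E_0[e^{3X};U]\le e^{6A+9v(S)/2}\Pr\nolimits_0(U).
\]
By independence and $A\ge1$, we also have
\begin{equation}\label{eq:Glower}
G_j(S)\ge q\Pr\nolimits_0(|X|>A).
\end{equation}
Inserting these bounds into~\eqref{eq:split} gives
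\begin{equation}\label{eq:fixed}
D_j(S)\le31e^{6A}e^{9v(S)/2}G_j(S).
\end{equation}

\emph{Step 3: Averaging over the flips.}
Let $\Lambda_t=e^{9a_t^2/2}$ and $n=\lceil e^{9A^2/2}\rceil$. Then
\[
\E\big[e^{9v(F)/2}G_j(F)\big]=\E[G_j(F')]\prod_t\big(1+(\Lambda_t-1)p_t\big),
\]
where the random set $F'$ omits each $t$ independently with probability
\[
\frac{1-p_t}{1+(\Lambda_t-1)p_t}\ge\frac{1-p_t}{1+(n-1)p_t}\ge(1-p_t)^n .
\]
So $F'$ can be coupled to lie inside the union of $n$ independent copies of $F$. Monotonicity and subadditivity give $\E[G_j(F')]\le n\,\E[G_j(F)]$. By convexity, $\Lambda_t-1\le na_t^2/A^2$, so the product is at most $e^{n\Delta/A^2}$. With~\eqref{eq:fixed}, this yields
\begin{equation}\label{eq:averaged}
\E[D_j(F)]\le31n\,e^{6A}e^{n\Delta/A^2}\,\E[G_j(F)].
\end{equation}

\emph{Step 4: Bounding $\Delta$.}
Suppose that $v(S)>A^2$. Then $G_1(S)\ge7q/32$ by~\eqref{eq:anti} and~\eqref{eq:Glower}. Conditioning on $X$ and applying~\eqref{eq:interval} gives
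\begin{align*}
P_{e,f}&=Z\,\E_0[e^{X+Y};X+Y<0]\\
&\le5qZ\sum_{i\ge0}e^{-iA}\le8qZ .
\end{align*}
Hence $ZG_1(S)\ge7P_{e,f}/256$ for every such set.

A greedy scan finds at least $(v(F)-A^2)/(2A^2)$ disjoint subsets $S\subseteq F$ with $A^2<v(S)\le2A^2$. Since $G_1$ is additive by~\eqref{eq:additive}, taking expectations gives
\[
\widehat{p}_E\ge\frac{7P_{e,f}}{512}\Big(\frac{\Delta}{A^2}-1\Big).
\]
Thus $\Delta/A^2\le1+74\,\widehat{p}_E/P_{e,f}$. Substituting into~\eqref{eq:averaged} proves both upper bounds with $C=31ne^{6A+n}$, which exceeds $74n$.

\section{Proof of Theorem~\ref{thm:separation}}\label{pf:separation}

If the first two votes agree, they outweigh all the others. If they disagree, the third decides, because $T>T-3$. The decision is therefore the majority of the first three votes, so $I_1=I_2=I_3=1/2$ and $I_t=0$ for $t>3$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:three}
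\tfrac12p_3\le P_m^0\le\tfrac12(p_1+p_2+p_3).
\end{equation}
Dividing the budget equally among the first three classifiers proves the bound on the optimum.

For each of the three metrics, $\log\beta$ is an increasing convex function of $\log\alpha$. It is linear for the Markov and Gaussian metrics. For the Chernoff metric, its derivative is $s\alpha/(1-e^{-s\alpha})$, which is positive and increasing. The function $z\mapsto W(e^z)$ is also increasing and convex, with derivative $W(e^z)/(1+W(e^z))$. By~\eqref{eq:lambert}, $r_t^2=\psi(\log\alpha_t)$ for an increasing convex function $\psi$.

The geometric mean of the coefficients is $T^{1/T}\alpha_3\ge\alpha_3$. Jensen's inequality gives
\[
\frac{\mathcal{C}}{T}=\frac1T\sum_t\psi(\log\alpha_t)\ge\psi(\log\alpha_3)=r_3^2 .
\]
Together with~\eqref{eq:three}, this proves~\eqref{eq:bad}.

In the weak-classifier model, the same allocations have excess error at least $\widehat{p}_E\ge\frac14Z\alpha_3Q(\sqrt{\mathcal{C}/T})$. The equal division among three classifiers has excess error at most $3Q(\sqrt{\mathcal{C}/3})$. This gives the same asymptotic gap in power.

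\end{document}
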